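\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\jump}[1]{[\![#1]\!]}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A BDDC Preconditioner without Logarithmic Factors\\ for the Cardiac EMI Model in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Balancing Domain Decomposition by Constraints (BDDC) preconditioner for composite Discontinuous Galerkin discretizations of the three-dimensional cardiac EMI model. On matching quasi-uniform meshes, its condition number is bounded independently of the mesh size, the number of cells, the time step, the membrane capacitance and the conductivities. We assume polyhedral compartments resolved by a regular coarse mesh, faces of bounded size, and a junction condition which the usual triple junctions satisfy for all conductivities. The bound also holds on non-matching meshes if the mesh size $h$ is at most $\ell=\tau\sigma_{\min}/C_m$. The new component is a multilevel scaling of linear cost. One primal constraint per face suffices, and primal spaces without face constraints need one additional coarse solve. We also prove that the scaling has to be changed. With $\rho$-scaling the condition number grows at least like $\ell/h$, so the bound $C(1+\log(H/h))^2$ stated for it in earlier work does not hold in general, and no nodal scaling has a polylogarithmic bound uniformly in the time step.
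\end{abstract}

\section{Introduction}

The purpose of this work is to remove the logarithmic factors from the convergence theory of BDDC preconditioners for cardiac cell-by-cell models in three dimensions. We consider the EMI (Extracellular space, Membrane and Intracellular space) model, in which every myocyte is a separate conductor and the electric potential jumps across the membranes. Besides the cell size $H$ and the mesh size $h$, its discretization contains the length
\[
\ell=\tau\sigma_{\min}/C_m ,
\]
where $\tau$ is the time step, $\sigma_{\min}$ the smallest conductivity and $C_m$ the membrane capacitance. A robust preconditioner has to work for every position of $\ell$ relative to $h$ and $H$.

BDDC methods \cite{dohrmann} were adapted to this model by Huynh et al.\ \cite{2D} in two dimensions, using the duplicated interface unknowns of Dryja, Galvis and Sarkis \cite{DGS}. The work closest to ours is the three-dimensional analysis of G\"obel et al.\ \cite{3D}. Its main theorem states the bound $C(1+\log(H/h))^2$ for $\rho$-scaling with vertex and edge constraints, with or without face constraints. Recently, Chu, Kuchta, Pavarino and Zampini \cite{mixed} proved a bound of the same order, independent of $\tau$ and of conductivity jumps, for a mixed discretization. For a two-dimensional GDSW method with minimal overlap, the bound in \cite{GDSW} grows with $H/h$ and $1/\tau$. The two-level algebraic multigrid theory of \cite{AMG} is uniform in $h$ and in the coupling strength, with a coarse problem that grows with the fine mesh.

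We keep the local bilinear forms of \cite{3D} and replace the scaling. Under the geometric assumptions (A1)--(A3) of Section~\ref{sec:spaces}, which include the junctions considered in \cite{3D}, we obtain the following results for the condition number $\kappa$ on matching meshes.
\begin{itemize}
\item With one primal constraint per face, or any larger set of constraints,
\[
\kappa\le 1+C\min\{1,H/\ell\}.
\]
With only vertex and edge constraints, $\kappa\le C$ holds at the price of one additional coarse solve (Theorem~\ref{thm:main}).
\item With face constraints, $\kappa\le C$ also holds when the extracellular space or the cells are cut into smaller substructures (Theorem~\ref{thm:split}).
\item For large $H/h$, the $\rho$-scaled method has $\kappa\ge C^{-1}\ell/h$ for both primal spaces of \cite{3D}. The main theorem of \cite{3D} is therefore not valid as stated. Every nodal scaling has $\kappa\ge C^{-1}\min\{\ell/h,H/\ell\}$ (Theorem~\ref{thm:lower}).
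\end{itemize}
On non-matching meshes, the constants in our upper bounds are multiplied by $\max\{1,h/\ell\}$.

Several of our tools are classical. The scaling borrows from the BPX preconditioner \cite{BPX} and from multilevel extension operators \cite{HLMN,oswald}. The junction condition is a form of the quasi-monotonicity of Dryja, Sarkis and Widlund \cite{DSW}, and the abstract BDDC framework is that of \cite{MS}. Our contribution is a multilevel lifting of interface mismatches which stops, in each compartment, at the length scale set by the membrane, together with its stability for all values of the parameters.

Section~\ref{sec:emi} recalls the model and its discretization. Section~\ref{sec:bddc} introduces the spaces, the scaling and the technical tools. The upper bounds are proved in Section~\ref{sec:proof} and the lower bounds in Section~\ref{sec:lower}.

\section{The EMI model}\label{sec:emi}

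A bounded, connected polyhedral domain $\Omega\subset\mathbb R^3$ is partitioned into \emph{compartments}: the extracellular space $\Omega_0$ and the myocytes $\Omega_1,\dots,\Omega_N$, $N\ge1$. Each has a constant conductivity $\sigma_i>0$. The \emph{face} $F_{ij}=F_{ji}$ is the closure of the two-dimensional part of $\partial\Omega_i\cap\partial\Omega_j$, and $\jump{u}_{ij}=u_i-u_j$ is the jump across it. The potentials satisfy
\[
\begin{cases}
-\operatorname{div}(\sigma_i\nabla u_i)=0&\text{in }\Omega_i,\\
-n_i^T\sigma_i\nabla u_i=C_m\,\partial_t\jump{u}_{ij}+I_{ij}&\text{on }F_{ij},\\
n_i^T\sigma_i\nabla u_i=0&\text{on }\partial\Omega_i\cap\partial\Omega,
\end{cases}
\]
where $n_i$ is the outward normal and $I_{ij}=-I_{ji}$ is an ionic or gap junction current.

\subsection{Space and Time Discretization}

Each $\Omega_i$ carries a conforming, shape-regular, quasi-uniform tetrahedral mesh of size $h$ that resolves its faces. These \emph{fine} meshes \emph{match} if together they form a conforming mesh of $\Omega$. Let $V_i$ be the space of continuous piecewise linear functions on $\overline\Omega_i$, let $I^h$ be the nodal interpolant, and put $V=\prod_iV_i$.

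A \emph{face function} is a family $m=\{m_{ij}\}$ with $m_{ij}=-m_{ji}\in L^2(F_{ij})$. We denote by $\overline m$ the face function of its face averages. With $\alpha_i=\tau\sigma_i$ we write
\[
\|m\|^2=\sum_{i<j}\|m_{ij}\|^2_{L^2(F_{ij})},\qquad A(v)=\sum_i\alpha_i|v_i|^2_{H^1(\Omega_i)} .
\]
In the implicit-explicit scheme of \cite{2D,3D}, the currents $I_{ij}$ enter only the right-hand side. Every time step requires the solution of a system $Ku=f$ on $V$, where $K$ is the symmetric matrix of the quadratic form
\[
|v|_K^2=A(v)+C_m\|\jump v\|^2 .
\]
Its kernel consists of the global constants. All inverses and condition numbers are understood modulo these constants.

\section{BDDC and Function Spaces}\label{sec:bddc}

We first fix the geometry and the primal spaces. We then define the new scaling and the preconditioner, and close the section with the tools needed for the analysis.

\subsection{Function Spaces}\label{sec:spaces}

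Let $\Gamma_i=\bigcup_jF_{ij}$, $\Gamma=\bigcup_i\Gamma_i$ and $\N_x=\{i:x\in\overline\Omega_i\}$. We order the compartments by conductivity, breaking ties by their index, and let $\nu(x)$ be the largest element of $\N_x$ in this order. We assume the following.

\begin{itemize}
\item[(A1)] There is a conforming, shape-regular, quasi-uniform tetrahedral \emph{coarse} mesh $\T_0$ of $\Omega$, of size $H\ge h$, such that each $\Omega_i$ is a connected Lipschitz polyhedron made of coarse tetrahedra.
\item[(A2)] For all $i,j$, the face $F_{ij}$ is contained in a union $\omega_{ij}$ of at most $J$ coarse tetrahedra of $\Omega_i$ that are connected through common triangles.
\item[(A3)] There is $\Lambda\ge1$ such that for all $x\in\Gamma$ and $i\in\N_x$ there are distinct indices $i=i_0,i_1,\dots,i_n=\nu(x)$ with $x\in F_{i_{l-1}i_l}$ and $\Lambda\sigma_{i_l}\ge\sigma_i$ for $1\le l\le n$.
\end{itemize}
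We fix one such path and denote the set of its pairs $(i_{l-1},i_l)$ by $\PP(i,x)$. This set is empty for $i=\nu(x)$. By (A3), every $x\in\Gamma$ lies in $\Gamma_i$ for all $i\in\N_x$.

The Lipschitz property is used only through the following consequence: the coarse tetrahedra of $\Omega_i$ that contain a given point are connected through common triangles. The fine meshes need not refine $\T_0$.

\begin{remark}
Assumption (A2) holds in the usual setting, in which every compartment consists of at most $J$ coarse tetrahedra. It also allows one large extracellular space that touches all cells. Assumption (A3) holds with $\Lambda=1$, for all conductivities, if any two compartments meeting at a point share a face containing that point. This is the case for the junctions of two myocytes and the extracellular space considered in \cite{3D}.
\end{remark}

\begin{remark}
We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $J$, $\Lambda$ and the shape-regularity and quasi-uniformity constants of the meshes. The symbols $\gtrsim$, $\sim$ and $O(\cdot)$ are used in the same sense.
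\end{remark}

As in \cite{3D}, each compartment is one substructure and stores copies of the traces of its neighbors. The local space is $W_i=V_i\times\prod_jV_j|_{F_{ij}}$. We write its elements as $\bu_i=(u_i,\{g_{ij}\}_j)$, so that $u_i$ and $g_{ij}$ are the functions $(u_i)_i$ and $(u_i)_j$ of \cite{3D}. The space $W=\prod_iW_i$ carries the sum of the local energies,
\begin{equation}\label{eq:W}
|\bu|_W^2=\sum_i\Big(\alpha_i|u_i|^2_{H^1(\Omega_i)}+\frac{C_m}2\sum_j\|u_i-g_{ij}\|^2_{L^2(F_{ij})}\Big).
\end{equation}
The restriction operator $R:V\to W$ sets $g_{ij}=u_j|_{F_{ij}}$ and satisfies $|Rv|_W=|v|_K$.

To $\bu\in W$ we associate $u=\{u_i\}\in V$ and the two face functions
\begin{equation}\label{eq:me}
m_{ij}=\frac{u_i+g_{ij}}2-\frac{u_j+g_{ji}}2,\qquad
e_{ij}=\frac{u_i-g_{ij}}2-\frac{u_j-g_{ji}}2 .
\end{equation}
The \emph{mismatch} $m$ vanishes for $\bu\in RV$, and
\begin{equation}\label{eq:basic}
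m=\jump u-e,\qquad A(u)+C_m\|e\|^2\le|\bu|_W^2 .
\end{equation}

\begin{definition}[Primal spaces]
A subspace $\widetilde W\subset W$ is \emph{admissible} if it is defined by constraints on interface values, contains $RV$, and $|\cdot|_W$ vanishes on it only for global constants. We consider in particular:
\begin{itemize}
\item $\widetilde W_F$, defined by one constraint per face, $\overline m=0$;
\item $\widetilde W_{VE}$, in which each copy $g_{ij}$ has the same vertex values and edge averages as $u_j$;
\item $\widetilde W_{VEF}\subset\widetilde W_{VE}$, in which each copy also has the same face average as $u_j$.
\end{itemize}
\end{definition}
Here edges are the lines along which faces meet, and vertices are their endpoints. The last two spaces are those of \cite{3D}. The spaces $\widetilde W_{VEF}\subset\widetilde W_F$ are always admissible, and $\widetilde W_{VE}$ is admissible if, for instance, every face has an edge. The constraint of $\widetilde W_F$ is of the usual BDDC type, since it equates a functional on $W_i$ with one on $W_j$.

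\subsection{Schur Complements and Scaling Operators}

Eliminating the unknowns off $\Gamma$ gives the Schur complements $\widehat S$ of $|\cdot|_K^2$ on $V$ and $\widetilde S$ of $|\cdot|^2_W$ on $\widetilde W$. Their quadratic forms are the minimal energies for given interface values. An \emph{averaging operator} is a linear map $E:W\to V$ such that the interface values of $E\bu$ depend only on those of $\bu$, and $ERv=v$ on $\Gamma$. We will take $E\bu$ to be $u$ minus a lifting of the mismatch.

Let $\T_k$, $k\ge0$, be the nested, uniformly shape-regular meshes of size $r_k=2^{-k}H$ obtained by uniform refinement of $\T_0$ \cite{bey}. Let $X_k$ be the set of their nodes on $\Gamma$, and let $\phi_x^k$ be the nodal basis functions. For a face function $m$ and $x\in X_k\cap\Gamma_i$, put
\begin{align}
p_i^k(x)&=\sum_{(a,b)\in\PP(i,x)}\frac{\int_{F_{ab}}m_{ab}\,\phi_x^k}{\int_{F_{ab}}\phi_x^k},\label{eq:p}\\
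z_i^k(x)&=\big(p_i^k-p^k_{\nu(x)}\big)(x)-\big(p_i^{k-1}-p^{k-1}_{\nu(x)}\big)(x),\qquad p_i^{-1}=0 .\label{eq:z}
\end{align}
We regard $p_i^k$ and $z_i^k$ as piecewise linear functions on $\T_k|_{\Omega_i}$ that vanish at all other nodes. We write $z_i^k[m]$ to show the linear dependence on $m$, and set $Z_i^nm=\sum_{k=0}^nz_i^k[m]$ and $Z_i^{-1}m=0$.

On $F_{ij}$, the terms with index $\nu(x)$ cancel in $z_i^k-z_j^k$. The sum over the levels then telescopes:
\begin{equation}\label{eq:tele}
Z_i^nm-Z_j^nm=p_i^n-p_j^n\qquad\text{on }F_{ij}.
\end{equation}

For a coupling parameter $c\in(0,\infty]$ we define
\[
\lambda_i=\max\{h,\alpha_i/c\},\qquad c_i=\alpha_i/\lambda_i=\min\{c,\alpha_i/h\},\qquad\beta_i=\min\{c,\alpha_i/H\},
\]
as well as $c_{ij}=\min\{c_i,c_j\}$, $\beta_{ij}=\min\{\beta_i,\beta_j\}$ and
\[
G(m)=\sum_{i<j}\beta_{ij}\|m_{ij}\|^2_{L^2(F_{ij})}.
\]
By (A3),
\begin{equation}\label{eq:mono}
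\alpha_i\lesssim\min\{\alpha_a,\alpha_b\},\qquad c_i\lesssim c_{ab},\qquad\beta_i\lesssim\beta_{ab}\qquad\text{for }(a,b)\in\PP(i,x).
\end{equation}
Let $k_i$ be the largest $k\ge0$ with $r_k\ge\lambda_i$, and let $k_i=-1$ if $\lambda_i>H$.

\begin{definition}[Lifting]\label{def:L}
Suppose that $ch\le\min_i\alpha_i$, or that the meshes match and $m$ is linear on each fine triangle. We define $L_cm=I^h\zeta+q\in V$ in two steps.
\begin{enumerate}
\item Set $\zeta_i=Z_i^{k_i}m$ and $m'=m-\jump{I^h\zeta}$.
\item If $\alpha_i\ge ch$, set $q_i=0$. Otherwise set $q_i(x)=\sum_{(a,b)\in\PP(i,x)}m'_{ab}(x)$ at the fine nodes $x\in\Gamma_i$, and $q_i=0$ at all other nodes.
\end{enumerate}
In step 2, the value of a face function on $F_{ab}$ at $x$ is read from one fixed fine triangle of $F_{ab}$ with vertex $x$.
\end{definition}

\begin{definition}[Multilevel scaling]\label{def:E}
Let $\Theta=1$ if the meshes match, let $\Theta=\max\{1,h/\ell\}$ otherwise, and take $c=C_m/\Theta$. Let $V_i^H\subset V_i$ consist of the constants if $\Omega_i$ has at most $J$ coarse tetrahedra, and of the interpolants of the continuous piecewise linear functions on $\T_0|_{\Omega_i}$ otherwise. For $\bu\in W$ with mismatch $m$, let $s\in\prod_iV_i^H$ minimize
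\begin{equation}\label{eq:s}
A(s)+G\big(\overline m-\overline{\jump s}\big)\qquad\text{subject to }\int_{\Omega_0}s_0=0,
\end{equation}
and set
\[
E_{\rm ML}\bu=u-s-L_c\big(m-\jump s\big).
\]
\end{definition}

The choice of $c$ makes Definition~\ref{def:L} applicable. The minimizer $s$ is unique and linear in $m$, and $m=0$ gives $E_{\rm ML}\bu=u$. Hence $E_{\rm ML}$ is an averaging operator. On $\widetilde W_F$ we have $s=0$, so \eqref{eq:s} has to be solved only when face constraints are missing.

\begin{remark}[Cost]
Only surface meshes are needed to compute the interface values of $L_cm$. The integrals in \eqref{eq:p} are evaluated on level $\max_ik_i$, where each fine triangle meets $O(1)$ auxiliary triangles, and are obtained on lower levels by restriction. The sums $\zeta_i$ are accumulated by prolongation. Thus $L_c$ and its transpose cost $O(1)$ operations per interface unknown, and couple only unknowns at distance $O(H)$.
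\end{remark}

\subsection{The BDDC preconditioner}

Let $E$ be an averaging operator, regarded as a map of interface values, and let $\HH$ be the discrete harmonic extension. The BDDC preconditioners for $\widehat S$ and for $K$ are
\[
M_\Gamma^{-1}=E\,\widetilde S^{-1}E^T,\qquad M^{-1}=K_{II}^{-1}+\HH M_\Gamma^{-1}\HH^T,
\]
where $K_{II}$ is the block of the interior unknowns. As usual, $\widetilde S^{-1}$ is applied by independent constrained local solves and one coarse solve \cite{dohrmann,3D}. Let $\|E\|$ be the norm of $E$ from $|\cdot|_{\widetilde S}$ to $|\cdot|_{\widehat S}$. The following lemma is standard, see \cite{MS}.

\begin{lemma}\label{lem:abstract}
Let $\widetilde W$ be admissible. Then $\kappa(M_\Gamma^{-1}\widehat S)\le\kappa(M^{-1}K)\le\|E\|^2$, and the last inequality is an equality if there are interior unknowns. If $|E\bu|_K^2\le\omega|\bu|_W^2$ on $\widetilde W$, then $\|E\|^2\le\omega$.
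\end{lemma}

\begin{proof}
With the adjoint taken in the energy inner products, $M_\Gamma^{-1}\widehat S=EE^*$. Its largest eigenvalue is $\|E\|^2$. Its smallest is at least $1$, because $|w|_{\widehat S}^2=(E^*w,Rw)_{\widetilde S}\le|E^*w|_{\widetilde S}|w|_{\widehat S}$. The operator $M^{-1}K$ acts as $M_\Gamma^{-1}\widehat S$ on discrete harmonic functions and as the identity on interior functions. For the last claim, apply the hypothesis to discrete harmonic $\bu$ and use the minimizing property of $\widehat S$.
\end{proof}

\subsection{Technical Tools}

The next four lemmas are variants of standard estimates \cite{TW,oswald}. We include their proofs, since the constants must not depend on the size of $\Omega_i$.

\begin{lemma}\label{lem:poincare}
For $v\in H^1(\Omega_i)$, with face averages $\overline v_{F_{ij}}$,
\[
\sum_j\|v-\overline v_{F_{ij}}\|^2_{L^2(F_{ij})}\lesssim H|v|^2_{H^1(\Omega_i)} .
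\]
Consequently, if $v\in V$ and $m=\jump v-e$, then $G(m-\overline m)\lesssim A(v)+c\|e\|^2$.
\end{lemma}

\begin{proof}
On a coarse tetrahedron $T$, the trace and Poincar\'e inequalities give $\|v-\overline v_T\|^2_{L^2(\partial T)}\lesssim H|v|^2_{H^1(T)}$. Comparing the means $\overline v_T$ across common triangles bounds the term of $F_{ij}$ by $CH|v|^2_{H^1(\omega_{ij})}$. By (A2), each $T$ belongs to $O(1)$ of the sets $\omega_{ij}$. The second claim follows from $\beta_{ij}\le\min\{c,\alpha_i/H,\alpha_j/H\}$.
\end{proof}

For $x\in X_k$, let $\gamma_x^k$ be the union of the level $k$ triangles in $\Gamma$ with vertex $x$, and let $\gamma^k_{i,x}$ be the union of those in $\Gamma_i$. For $v_i\in H^1(\Omega_i)$ and $x\in X_k\cap\Gamma_i$, let $\overline v^k_{i,x}$ be the mean of $v_i$ over $\gamma^k_{i,x}$, and put
\[
o^k_{i,x}=r_k^{-1}\|v_i-\overline v^k_{i,x}\|_{L^2(\gamma^k_{i,x})}.
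\]

\begin{lemma}\label{lem:osc}
$\displaystyle\sum_{k\ge0}r_k\sum_{x\in X_k\cap\Gamma_i}(o^k_{i,x})^2\lesssim|v_i|^2_{H^1(\Omega_i)}$.
\end{lemma}

\begin{proof}
Fix $k$ and $x$. For each of the $O(1)$ coarse tetrahedra $T$ of $\Omega_i$ that contain $x$, let $\gamma_T$ be the union of the level $k$ triangles of $\partial T$ with vertex $x$. These sets cover $\gamma^k_{i,x}$. If $T$ and $T'$ share a triangle, then $\gamma_T\cap\gamma_{T'}$ has area $\sim r_k^2$. By (A1), we can therefore compare the means over all the $\gamma_T$ through such intersections, and we obtain
\[
r_k(o^k_{i,x})^2\lesssim r_k^{-1}\sum_{T\ni x}\min_{t\in\mathbb R}\|v_i-t\|^2_{L^2(\gamma_T)}
\lesssim r_k^{-3}\sum_{T\ni x}\int_{\gamma_T}\!\int_{\gamma_T}|v_i(\xi)-v_i(\xi')|^2 .
\]
Almost every pair $\xi,\xi'\in\partial T$ occurs for at most three nodes per level, and only on levels with $r_k\gtrsim|\xi-\xi'|$. The sum over $k$ and $x$ is therefore at most
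\[
C\sum_{T}\int_{\partial T}\!\int_{\partial T}\frac{|v_i(\xi)-v_i(\xi')|^2}{|\xi-\xi'|^3}=C\sum_T|v_i|^2_{H^{1/2}(\partial T)} .
\]
The trace theorem $|v_i|_{H^{1/2}(\partial T)}\lesssim|v_i|_{H^1(T)}$ concludes the proof.
\end{proof}

For a function $z^k=\sum_{x\in X_k\cap\Gamma_i}z^k(x)\phi_x^k$ on $\Omega_i$, we write $|z^k|_2^2=\sum_xz^k(x)^2$.

\begin{lemma}\label{lem:sum}
For such functions and any finite set $\mathcal I$ of levels,
\[
\Big|\sum_{k\in\mathcal I}z^k\Big|^2_{H^1(\Omega_i)}\lesssim\sum_{k\in\mathcal I}r_k|z^k|_2^2,\qquad
\Big\|\sum_{k\in\mathcal I}z^k\Big\|^2_{L^2(\partial\Omega_i)}\lesssim\Big(\sum_{k\in\mathcal I}r_k\Big)\sum_{k\in\mathcal I}r_k|z^k|_2^2 .
\]
\end{lemma}

\begin{proof}
By scaling, $|z^k|^2_{H^1(\Omega_i)}\lesssim r_k|z^k|_2^2$ and $\|z^k\|_{L^2(\partial\Omega_i)}\lesssim r_k|z^k|_2$. The second claim follows from the triangle and Cauchy--Schwarz inequalities.

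Let $l\ge k$ and $T\in\T_k$. On $T$, the gradient of $z^k$ is constant, and $z^l$ is supported in a layer along $\partial T$ of volume $O(2^{k-l}|T|)$. Hence
\[
|(\nabla z^k,\nabla z^l)_{L^2(\Omega_i)}|\lesssim2^{(k-l)/2}|z^k|_{H^1(\Omega_i)}|z^l|_{H^1(\Omega_i)} .
\]
Summing over $k$ and $l$ proves the first claim.
\end{proof}

\begin{lemma}\label{lem:interp}
If $\zeta$ is continuous and piecewise linear on $\T_k|_{\Omega_i}$, with $r_k\ge h$, then
\[
|I^h\zeta|^2_{H^1(\Omega_i)}+h^{-1}\|\zeta-I^h\zeta\|^2_{L^2(\partial\Omega_i)}\lesssim|\zeta|^2_{H^1(\Omega_i)} .
\]
\end{lemma}

\begin{proof}
A fine tetrahedron $T'$ contributes at most $Ch^3\|\nabla\zeta\|^2_{L^\infty(T')}$ to the left-hand side. Each element of $\T_k$ meets $O((r_k/h)^3)$ fine tetrahedra, and $\nabla\zeta$ is constant on it.
\end{proof}

\section{Bound for the Averaging Operator}\label{sec:proof}

By \eqref{eq:basic}, the mismatch is the difference of a jump of $H^1$ functions and a function that is controlled only in $L^2$. We estimate the multilevel components of these two parts separately.

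\begin{lemma}\label{lem:jump}
Let $v\in\prod_iH^1(\Omega_i)$ and $m=\jump v$. Then
\[
\sum_i\alpha_i\sum_{k\ge1}r_k\big|z_i^k[m]\big|_2^2\lesssim A(v),
\]
and $Z_i^nm-Z_j^nm\to m_{ij}$ in $L^2(F_{ij})$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $(\eta_x^k)^2=\sum_{j\in\N_x}\alpha_j(o^k_{j,x})^2$. By Lemma~\ref{lem:osc},
\begin{equation}\label{eq:eta}
\sum_{k\ge0}r_k\sum_{x\in X_k}(\eta_x^k)^2\lesssim A(v).
\end{equation}
The term of $(a,b)$ in \eqref{eq:p} equals $\overline v^k_{a,x}-\overline v^k_{b,x}+O(o^k_{a,x}+o^k_{b,x})$. Summing along the path and using \eqref{eq:mono}, we get
\[
p_i^k(x)=\overline v^k_{i,x}-\overline v^k_{\nu(x),x}+O(\alpha_i^{-1/2}\eta_x^k).
\]
Hence, for all $i,j\in\N_x$,
\begin{equation}\label{eq:pdiff}
p_i^k(x)-p_j^k(x)=\overline v^k_{i,x}-\overline v^k_{j,x}+O\big(\min\{\alpha_i,\alpha_j\}^{-1/2}\eta_x^k\big).
\end{equation}

Let $k\ge1$. We call the one or two nodes $y\in X_{k-1}$ with $\phi_y^{k-1}(x)>0$ the \emph{parents} of $x$. Every level $k-1$ triangle containing $x$ has them as vertices. Thus, for $j\in\N_x$, we have $y\in\Gamma_j$ and $\gamma^k_{j,x}\subset\gamma^{k-1}_{j,y}$, and so
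\begin{equation}\label{eq:parent}
|\overline v^k_{j,x}-\overline v^{k-1}_{j,y}|\lesssim o^{k-1}_{j,y}\le\alpha_j^{-1/2}\eta_y^{k-1}.
\end{equation}
With $j=\nu(x)$, formula \eqref{eq:z} reads
\[
z_i^k(x)=\sum_y\phi_y^{k-1}(x)\Big((p_i^k-p_j^k)(x)-(p_i^{k-1}-p_j^{k-1})(y)\Big).
\]
We apply \eqref{eq:pdiff} at $x$ and at its parents, and then \eqref{eq:parent} for the indices $i$ and $j$. Since $\alpha_j\ge\alpha_i$, this gives
\[
\alpha_iz_i^k(x)^2\lesssim(\eta_x^k)^2+\sum_y(\eta_y^{k-1})^2 .
\]
Each node is a parent of $O(1)$ nodes, and $\N_x$ has $O(1)$ elements. The first claim thus follows from \eqref{eq:eta}.

Finally, the $\phi_x^n$ with $x\in F_{ij}$ form a partition of unity on $F_{ij}$. By \eqref{eq:pdiff} and \eqref{eq:eta},
\[
\min\{\alpha_i,\alpha_j\}\,\|p_i^n-p_j^n-m_{ij}\|^2_{L^2(F_{ij})}\lesssim r_n^2\sum_x(\eta_x^n)^2\lesssim r_nA(v).
\]
The second claim follows from \eqref{eq:tele}.
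\end{proof}

Let $U_i$ be the union of the coarse triangles in $\Gamma$ that meet $\Gamma_i$. Each coarse triangle belongs to $O(1)$ of these sets. The second estimate of the next lemma does not depend on the number of levels. This is what allows neighboring compartments to stop at different levels.

\begin{lemma}\label{lem:L2}
For every face function $e$ and all $k,n\ge0$,
\[
r_k\big|z_i^k[e]\big|_2\lesssim\|e\|_{L^2(U_i)},\qquad\|Z_i^ne\|_{L^2(\Gamma_i)}\lesssim\|e\|_{L^2(U_i)} .
\]
\end{lemma}

\begin{proof}
Put $\mu_x^k=r_k^{-2}\int_{\gamma_x^k}|e|$, so that $r_k\mu_x^k\lesssim\|e\|_{L^2(\gamma_x^k)}$. For all $j\in\N_x$, \eqref{eq:p} and \eqref{eq:z} give
\begin{equation}\label{eq:mu}
|p_j^k(x)|\lesssim\mu_x^k,\qquad|z_j^k(x)|\lesssim\mu_x^k+\sum_y\mu_y^{k-1},
\end{equation}
where $y$ runs over the parents of $x$ and the sum is empty for $k=0$. This proves the first estimate.

For the second, fix a coarse triangle $\Delta\subset F_{ab}$, and let $U_\Delta$ be the union of the coarse triangles in $\Gamma$ that meet it. It suffices to bound $Z_a^ne$ and $Z_b^ne$ in $L^2(\Delta)$ by $C\|e\|_{L^2(U_\Delta)}$. By \eqref{eq:tele} and \eqref{eq:mu}, their difference satisfies this bound. We therefore only need to treat the larger of the two compartments in our order, say $b$.

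At nodes $x$ in the relative interior of $\Delta$ we have $\nu(x)=b$, and hence $z_b^k(x)=0$. The parents of a node on $\partial\Delta$ also lie on $\partial\Delta$. By \eqref{eq:mu} and $\gamma_x^k\subset\gamma_y^{k-1}$, it follows for $\xi\in\Delta$ that
\[
|Z_b^ne(\xi)|\lesssim\int_{U_\Delta}\mathcal K(\xi,\xi')|e(\xi')|\,d\xi',\qquad
\mathcal K(\xi,\xi')=\sum_{k\ge0}\ \sum_{x\in X_k\cap\partial\Delta}r_k^{-2}\,\mathbf 1_{\gamma_x^k}(\xi)\,\mathbf 1_{\gamma_x^k}(\xi').
\]
Let $d(\xi)$ be the distance from $\xi$ to the boundary of the coarse triangle containing $\xi$. A node $x\in\partial\Delta$ lies on the boundary of every coarse triangle containing it, so $d\lesssim r_k$ on $\gamma_x^k$. Moreover, $d(\xi)$ is at least the distance from $\xi$ to the boundary of its level $k$ triangle, so $\int_{\gamma_x^k}d^{-1/2}\lesssim r_k^{3/2}$. Hence, for almost every $\xi\in U_\Delta$,
\[
\int_{U_\Delta}\mathcal K(\xi,\xi')\,d(\xi')^{-1/2}\,d\xi'\lesssim\sum_{k:\,r_k\gtrsim d(\xi)}r_k^{-1/2}\lesssim d(\xi)^{-1/2}.
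\]
The kernel $\mathcal K$ is symmetric and nonnegative. By the Schur test, it defines an operator of norm $O(1)$ on $L^2(U_\Delta)$.
\end{proof}

We can now prove the central estimate. Like the two preceding lemmas, it uses only (A1) and (A3).

\begin{lemma}\label{lem:lift}
Let $c\in(0,\infty]$ and $v\in V$, and let $m=\jump v-e$ be as in Definition~\ref{def:L}. Then $w=v-L_cm$ satisfies
\[
A(w)+c\|\jump w\|^2+\sum_i\frac{\alpha_i}H\|(L_cm)_i\|^2_{L^2(\partial\Omega_i)}\lesssim Q:=A(v)+c\|e\|^2+G(m).
\]
For $c=\infty$ we require $e=0$; then $\jump w=0$, and the two terms with the factor $c$ are omitted.
\end{lemma}

\begin{proof}
We abbreviate $\hat z_i^k=z_i^k[\,\jump v\,]=z_i^k[m]+z_i^k[e]$.

\emph{Coarsest Level:} Since $z_i^0=p_i^0$, \eqref{eq:p} and \eqref{eq:mono} give
\begin{equation}\label{eq:level0}
\sum_i\beta_iH^2\big|z_i^0[m]\big|_2^2\lesssim G(m).
\end{equation}
Note that $\beta_i=\alpha_i/H$ if $k_i\ge0$, and that $\beta_i=c_i=c$ if $k_i=-1$.

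\emph{Volume Terms:} We have $\sum_{k\le k_i}\alpha_i/r_k\le2\alpha_i/\lambda_i\le2c$. By Lemma~\ref{lem:L2},
\[
\sum_i\alpha_i\sum_{k\le k_i}r_k\big|z_i^k[e]\big|_2^2\lesssim c\sum_i\|e\|^2_{L^2(U_i)}\lesssim c\|e\|^2 .
\]
Using this and Lemma~\ref{lem:jump} for $k\ge1$, and \eqref{eq:level0} for $k=0$, we get
\[
\sum_i\alpha_i\sum_{k\le k_i}r_k\big|z_i^k[m]\big|_2^2\lesssim Q .
\]
Lemmas~\ref{lem:sum} and~\ref{lem:interp}, together with $c_ih\le\alpha_i$, now yield
\begin{equation}\label{eq:vol}
A(I^h\zeta)+\sum_i\frac{\alpha_i}H\|I^h\zeta_i\|^2_{L^2(\partial\Omega_i)}+\sum_ic_i\|\zeta_i-I^h\zeta_i\|^2_{L^2(\Gamma_i)}\lesssim Q .
\end{equation}

\emph{Membrane Terms:} By the convergence statement of Lemma~\ref{lem:jump},
\[
\jump{v-\zeta}_{ij}=\theta_i-\theta_j,\qquad\theta_i=\sum_{k>k_i}\hat z_i^k+Z_i^{k_i}e .
\]
We have $\sum_{k>k_i}r_k\le2\lambda_i$ and $c_i\lambda_i=\alpha_i$. By Lemmas~\ref{lem:sum} and~\ref{lem:jump}, the series converges in $L^2(\Gamma_i)$, and
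\[
\sum_ic_i\Big\|\sum_{k>\max\{k_i,0\}}\hat z_i^k\Big\|^2_{L^2(\Gamma_i)}\lesssim\sum_i\alpha_i\sum_{k\ge1}r_k|\hat z_i^k|_2^2\lesssim A(v).
\]
The term $\hat z_i^0=z_i^0[m]+z_i^0[e]$ occurs in $\theta_i$ only if $k_i=-1$. By \eqref{eq:level0} and Lemma~\ref{lem:L2}, the sum of $c_i\|\hat z_i^0\|^2_{L^2(\Gamma_i)}$ over these $i$ is at most $C(G(m)+c\|e\|^2)$. Lemma~\ref{lem:L2} also gives $\sum_ic_i\|Z_i^{k_i}e\|^2_{L^2(\Gamma_i)}\lesssim c\|e\|^2$.

Thus $\sum_ic_i\|\theta_i\|^2_{L^2(\Gamma_i)}\lesssim Q$. With \eqref{eq:vol}, the function $v'=v-I^h\zeta$ satisfies
\begin{equation}\label{eq:mem}
A(v')+\sum_{i<j}c_{ij}\|\jump{v'}_{ij}\|^2_{L^2(F_{ij})}\lesssim Q .
\end{equation}
If $ch\le\min_i\alpha_i$, then $w=v'$ and $c_{ij}=c$, and the proof is complete.

\emph{Nodal Terms:} Otherwise the meshes match, and $m'=\jump{v'}-e$ is linear on each fine triangle. If $q_i\ne0$, then $\alpha_ih=c_ih^2$. By scaling, \eqref{eq:mono} and \eqref{eq:mem},
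\[
A(q)+\sum_i\frac{\alpha_i}H\|q_i\|^2_{L^2(\partial\Omega_i)}\lesssim\sum_ic_ih^2\sum_xq_i(x)^2\lesssim\sum_{a<b}c_{ab}\|m'_{ab}\|^2_{L^2(F_{ab})}\lesssim Q .
\]
It remains to bound the jumps of $w=v'-q$. At a fine node $x\in\Gamma_i$, summation along the path gives
\[
w_i(x)-v'_{\nu(x)}(x)=
\begin{cases}
\sum_{(a,b)\in\PP(i,x)}e_{ab}(x)&\text{if }\alpha_i<ch,\\[2pt]
\sum_{(a,b)\in\PP(i,x)}\jump{v'}_{ab}(x)&\text{if }\alpha_i\ge ch .
\end{cases}
\]
In the second case, $c=c_i\lesssim c_{ab}$ along the path. The jump $\jump w_{ij}(x)$ is the difference of two such expressions. Squaring, multiplying by $ch^2$ and summing over the nodes, we obtain
\[
c\|\jump w\|^2\lesssim c\|e\|^2+\sum_{a<b}c_{ab}\|\jump{v'}_{ab}\|^2_{L^2(F_{ab})}\lesssim Q .
\]
If $c=\infty$ and $e=0$, only the first case occurs, and $\jump w=0$.
\end{proof}

From now on, $c=C_m/\Theta$ as in Definition~\ref{def:E}, so that
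\begin{equation}\label{eq:theta}
|w|_K^2\le\Theta\big(A(w)+c\|\jump w\|^2\big)\qquad\text{for all }w\in V.
\end{equation}

\begin{lemma}\label{lem:F}
For all $\bu\in\widetilde W_F$,
\[
|E_{\rm ML}\bu|_K^2\le\big(1+C\,\Theta\min\{1,H/\ell\}\big)\,|\bu|_W^2 .
\]
\end{lemma}

\begin{proof}
Since $\overline m=0$, we have $E_{\rm ML}\bu=u-L_cm$. Lemma~\ref{lem:poincare} and \eqref{eq:basic} give $G(m)\lesssim|\bu|_W^2$. Lemma~\ref{lem:lift} with $v=u$ and \eqref{eq:theta} then give $|E_{\rm ML}\bu|_K^2\lesssim\Theta|\bu|_W^2$. This settles the case $\ell\le H$.

If $\ell>H$, then $c=C_m$ and $\alpha_i/c>H\ge h$ for all $i$. Hence $L_c=0$ and $E_{\rm ML}\bu=u$. Moreover, $\overline{\jump u}=\overline e$. By orthogonality and Lemma~\ref{lem:poincare},
\[
C_m\|\jump u\|^2=C_m\|\overline e\|^2+C_m\big\|\jump u-\overline{\jump u}\big\|^2\le C_m\|e\|^2+C\,\frac H\ell\,A(u).
\]
The claim follows from \eqref{eq:basic}.
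\end{proof}

Without face constraints, the correction $s$ controls the face averages of the mismatch.

\begin{lemma}\label{lem:all}
For all $\bu\in W$, and in particular on $\widetilde W_{VE}$, we have $|E_{\rm ML}\bu|_K^2\lesssim\Theta\,|\bu|_W^2$.
\end{lemma}

\begin{proof}
There are $s_i^*\in V_i^H$ with
\[
|s_i^*|^2_{H^1(\Omega_i)}+H^{-1}\|u_i-s_i^*\|^2_{L^2(\partial\Omega_i)}\lesssim|u_i|^2_{H^1(\Omega_i)} .
\]
If $\Omega_i$ has at most $J$ coarse tetrahedra, take the mean of $u_i$ and argue as in Lemma~\ref{lem:poincare}. Otherwise take $s_i^*=I^h\Pi u_i$, where $\Pi$ is the Scott--Zhang operator on $\T_0|_{\Omega_i}$. By \cite{SZ}, $|\Pi u_i|_{H^1(T)}+H^{-1}\|u_i-\Pi u_i\|_{L^2(T)}$ is at most $C$ times the $H^1$ seminorm of $u_i$ on the coarse tetrahedra of $\Omega_i$ that meet $T$. The scaled trace inequality on each $T$ and Lemma~\ref{lem:interp} give the stated bound.

Since $m-\jump{s^*}=\jump{u-s^*}-e$, the functional in \eqref{eq:s} is at most $C|\bu|_W^2$ at $s^*$. It is invariant under the addition of global constants, so the same bound holds at $s$. Put $v=u-s$ and $\widetilde m=m-\jump s=\jump v-e$. By Lemma~\ref{lem:poincare}, $A(v)+G(\widetilde m)\lesssim|\bu|_W^2$. Lemma~\ref{lem:lift} and \eqref{eq:theta} conclude the proof.
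\end{proof}

Lemmas~\ref{lem:abstract}, \ref{lem:F} and~\ref{lem:all} together prove our main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\Theta=1$ for matching meshes and $\Theta=\max\{1,h/\ell\}$ otherwise. Let $M^{-1}$ be the BDDC preconditioner with the scaling $E_{\rm ML}$ and an admissible space $\widetilde W$.
\begin{enumerate}
\item If $\widetilde W\subset\widetilde W_F$, in particular for $\widetilde W_F$ and $\widetilde W_{VEF}$, then the solve \eqref{eq:s} is not needed, and
\[
\kappa(M^{-1}K)\le1+C\,\Theta\,\min\Big\{1,\frac{C_mH}{\tau\sigma_{\min}}\Big\}.
\]
\item For every admissible space, including $\widetilde W_{VE}$ when it is admissible, $\kappa(M^{-1}K)\le C\,\Theta$.
\end{enumerate}
The same bounds hold for $\kappa(M_\Gamma^{-1}\widehat S)$. The constant $C$ depends only on $J$, $\Lambda$ and the regularity constants of the meshes. It is independent of $h$, $H$, $N$, $\tau$ and $C_m$. If any two compartments meeting at a point share a face containing that point, it is also independent of the $\sigma_i$.
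\end{theorem}

For load balancing, the computations in \cite{3D} cut the extracellular space into pieces joined by continuous finite elements. This situation is covered by applying the lifting twice.

Let each compartment be partitioned into substructures $D_a$ that are resolved by its fine mesh. A face between two substructures is \emph{artificial} if they belong to the same compartment, and a \emph{membrane} face otherwise. The spaces $V$ and the matrix $K$ are unchanged. The space $W$ and its energy \eqref{eq:W} are now formed over the $D_a$, with copies $g_{ab}$ on membrane faces only. We define $m$ and $e$ by \eqref{eq:me} on membrane faces, and by $m_{ab}=u_a-u_b$ and $e_{ab}=0$ on artificial faces. The space $\widetilde W_F$ is defined by $\overline m=0$ on all these faces.

\begin{theorem}\label{thm:split}
Let the compartments satisfy (A1) and (A3), and let the substructures satisfy (A1) and (A2) with the same coarse mesh. Then there is an averaging operator, composed of two liftings from Definition~\ref{def:L}, such that $\kappa(M^{-1}K)\le C\,\Theta$ for every admissible $\widetilde W\subset\widetilde W_F$. Here $C$ and $\Theta$ are as in Theorem~\ref{thm:main}.
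\end{theorem}

\begin{proof}
Let $\bu\in\widetilde W_F$. The partition of a compartment $\Omega_i$ into its substructures has matching meshes and constant conductivity. By (A1) for $\Omega_i$, it satisfies (A3) with $\Lambda=1$. In each compartment, apply the lifting $L_\infty$ of this partition to the restriction of $m$ to the artificial faces. Call the result $\psi$, with $\psi=0$ in compartments that are not cut.

By Lemmas~\ref{lem:lift} and~\ref{lem:poincare}, $v=u-\psi$ has no jumps on artificial faces. Hence $v\in V$, and
\[
A(v)+\sum_a\frac{\alpha_a}H\|\psi_a\|^2_{L^2(\partial D_a)}\lesssim A(u),
\]
where $A(u)$ is summed over the substructures.

On the membranes, put $\widetilde m=m-\jump\psi=\jump v-e$. Lemma~\ref{lem:poincare} for the substructures and the last estimate give
\[
G(\widetilde m)\lesssim G(m)+G(\jump\psi)\lesssim|\bu|_W^2 .
\]
Set $E\bu=v-L_c\widetilde m$, where $L_c$ is the lifting for the partition into compartments. The difference $u-E\bu$ is a linear function of $m$, so $E$ is an averaging operator. Lemma~\ref{lem:lift} and \eqref{eq:theta} give $|E\bu|_K^2\lesssim\Theta|\bu|_W^2$, and Lemma~\ref{lem:abstract} applies.
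\end{proof}

\section{Lower Bounds for Nodal Scalings}\label{sec:lower}

We return to one substructure per compartment and assume matching meshes. We call an averaging operator \emph{nodal} if the values of $E\bu$ at each interface node depend only on the values of $\bu$ at that node. This includes all diagonal scalings.

Suppose that any two compartments meeting at a point share a face containing it, and write $g_{ii}=u_i$. The $\rho$-scaled averaging operator analyzed in \cite[Section~4]{3D} is the nodal operator
\begin{equation}\label{eq:rho}
(E_\rho\bu)_i(x)=\sum_{l\in\N_x}\delta_l^\dagger(x)\,g_{li}(x),\qquad\delta_l^\dagger(x)=\frac{\sigma_l}{\sum_{j\in\N_x}\sigma_j}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume (A1) and matching meshes, and let $H/h$ exceed a constant that depends only on the regularity of the meshes. Let $\widetilde W$ be one of $\widetilde W_F$, $\widetilde W_{VEF}$ and $\widetilde W_{VE}$, and assume that it is admissible.
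\begin{enumerate}
\item Every nodal averaging operator gives $\kappa(M^{-1}K)\gtrsim\min\{\ell/h,H/\ell\}$. For $\ell=\sqrt{Hh}$, the right-hand side equals $\sqrt{H/h}$.
\item The operator \eqref{eq:rho} gives $\kappa(M^{-1}K)\ge\kappa(M_\Gamma^{-1}\widehat S)\gtrsim\ell/h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $i$ with $\sigma_i=\sigma_{\min}$ and a coarse triangle $\Delta$ in a face $F_{ij}$. Let $B$ be a ball of radius $\sim H$, centered at the barycenter of $\Delta$, whose double lies in the interior of the union of the two adjacent coarse tetrahedra. If all components of $\bu$ are supported in the doubled ball and have zero mean on $\Delta$, then $\bu$ belongs to all three primal spaces.

Since $ERv=v$, the function $w=E\bu$ satisfies, at each node $x\in B\cap\Delta$,
\[
w_i=u_i+t_1(g_{ij}-u_j)+t_2(g_{ji}-u_i),\qquad
w_j=u_j+t_3(g_{ij}-u_j)+t_4(g_{ji}-u_i),
\]
with numbers $t_1(x),\dots,t_4(x)$. We distinguish two cases.

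\emph{Large Weights:} Suppose that $|t_n(x)|\ge1/8$ for some $n$ and some node $x\in B\cap\Delta$. Take a fine triangle of $\Delta$ with vertices $x,x',x''$. Let $\varphi$ be the combination of the fine basis functions of $x$ and $x'$ with $\varphi(x)=1$ and $\int_\Delta\varphi=0$. Set the copy that is multiplied by $t_n$ equal to $\varphi$, and all other components of $\bu$ equal to zero. Then $|\bu|_W^2\lesssim C_mh^2$.

One of $w_i,w_j$ has modulus at least $1/8$ at $x$ and vanishes at $x''$. Every extension of it therefore has energy $\gtrsim\alpha_ih$ on the fine tetrahedron adjacent to the triangle. Hence $\|E\|^2\gtrsim\alpha_i/(C_mh)=\ell/h$.

\emph{Small Weights:} Suppose that all $|t_n|<1/8$ on $B\cap\Delta$. Choose $\chi\in V_i$, vanishing at all nodes outside $B$, with
\[
\int_\Delta\chi=0,\qquad\|\chi\|^2_{L^2(\Delta)}\sim H^2,\qquad|\chi|^2_{H^1(\Omega_i)}\lesssim H .
\]
A combination of the interpolants of two smooth bumps with disjoint supports of diameter $\sim H$ has these properties. Set $u_i=\chi$, $g_{ij}=\chi|_{F_{ij}}$, and all other components equal to zero. Then $|\bu|_W^2\lesssim\alpha_iH$.

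At the nodes of $B\cap\Delta$, we have $|w_i-w_j|=|1+t_1-t_2-t_3+t_4|\,|\chi|\ge|\chi|/2$. Thus $C_m\|\jump w\|^2\gtrsim C_mH^2$, and $\|E\|^2\gtrsim H/\ell$. By Lemma~\ref{lem:abstract}, the two cases prove the first claim.

\emph{The $\rho$-Scaling:} Here $t_2=\delta_j^\dagger\ge1/2$, so the first case gives $\lambda_{\max}(M_\Gamma^{-1}\widehat S)=\|E_\rho\|^2\gtrsim\ell/h$. It remains to bound the smallest eigenvalue from above. At every node of a face $F_{ab}$,
\[
\jump{E_\rho\bu}_{ab}=\sum_{l\in\N_x}\delta_l^\dagger\,\big((g_{la}-u_l)-(g_{lb}-u_l)\big).
\]
Summing over the nodes gives $C_m\|\jump{E_\rho\bu}\|^2\lesssim|\bu|^2_{\widetilde S}$. Let $v$ be equal to $1$ on $\Omega_i$ and to $0$ on all other compartments. Its gradient vanishes, so
\[
(v,E_\rho\bu)_{\widehat S}=C_m(\jump v,\jump{E_\rho\bu})_{L^2(\Gamma)}\lesssim|v|_{\widehat S}\,|\bu|_{\widetilde S}.
\]
Hence $|E_\rho^*v|_{\widetilde S}\lesssim|v|_{\widehat S}$, and $\lambda_{\min}(E_\rho E_\rho^*)\lesssim1$.
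\end{proof}

\begin{remark}
For a fixed geometry and fixed $\tau$, $\sigma_i$ and $C_m$, the second claim contradicts the bound $C(1+\log(H/h))^2$ of \cite{3D} as $h\to0$. The step that fails is the last inequality of the face and edge estimates in Section~4 of that paper. It bounds $\tau\sigma_j|g_{ji}|^2_{H^{1/2}}$ by the local energy of $\Omega_j$, whereas this energy controls $g_{ji}-u_j$ only in $L^2$.

The regime $h\ll\ell$ occurs in practice. The values $\tau=0.01\,\mathrm{ms}$, $\sigma_{\min}=3\,\mathrm{mS/cm}$ and $C_m=1\,\mu\mathrm F/\mathrm{cm}^2$ give $\ell=300\,\mu\mathrm m$. The experiments in \cite{3D} show nearly linear growth for $\widetilde W_{VE}$ and slower growth for $\widetilde W_{VEF}$. Our lower bound concerns the operator \eqref{eq:rho} and has an unspecified constant, so we draw no conclusion about those particular computations.
\end{remark}

\section{Conclusion}

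We have shown that, under (A1)--(A3) and on matching meshes, a multilevel scaling gives the BDDC method for the three-dimensional EMI model a uniformly bounded condition number. One primal constraint per face is sufficient, and the scaling then has linear cost on the interface. Nodal scalings cannot achieve this, and the $\rho$-scaling deteriorates at least linearly under mesh refinement.

On non-matching meshes, our bound is uniform only for $h\lesssim\ell$. We have not treated junctions that violate (A3), nor irregular myocytes that are not resolved by a coarse mesh. The results are theoretical, and the size of the constants in cardiac simulations remains to be measured.

\end{document}
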